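# Alignment Under Periodic Resets Without a Time Horizon: Sharp Reset Periods, Global Convergence and Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent with periodic resets of the linear head is known to increase feature-target alignment over a fixed finite horizon, with step sizes chosen for that horizon. We determine how long the increase lasts when the step sizes are held fixed. Let $\tau$ be the head step size times the reset period. For a general smooth feature map, alignment increases until its gradient falls to order $\tau$. If the feature map ends in a linear layer, the threshold is $\tau^4$. Both exponents are sharp. If the input to that layer is also well conditioned, alignment increases at every step forever, and the feature kernel collapses to rank one. For wide networks on a finite training set, alignment increases to its global maximum. We also reduce the sample size per block from $\gamma^{-4}(D\log\frac1\gamma+\log\frac1\delta)$ to $\gamma^{-2}\log\frac1\delta$, where $\gamma$ bounds the gradient norm from below, $D$ is the number of parameters and $\delta$ is the failure probability. No algorithm can improve this order.

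## 1 Introduction

The alignment of a learned kernel with the target is a standard measure of feature learning. It is often observed to grow during training, but most proofs of such growth concern linear networks.

Anonymous (2026) obtained a result for general nonlinear feature maps by normalizing the features and resetting the linear head to zero every $T$ steps. Their Theorems 3.7 and 3.12 show that the alignment $Q$ increases at each step of a prescribed finite horizon, if the step sizes are small enough for that horizon. They leave open the long-term limit and the relation between $Q$ and prediction error.

There is a real obstacle to removing the horizon. The feature update is a gradient step on $Q$ plus a bias, and the bias can dominate once $\nabla Q$ is small. Our main observation is that a trainable linear layer at the end of the feature map forces the bias to vanish together with $\nabla Q$.

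### 1.1 Related Work

**Growth of alignment.** Kernel-target alignment is due to Cristianini et al. (2001) and was developed by Cortes et al. (2012). Its dynamics in linear networks are analyzed by Shan & Bordelon (2021), Atanasov et al. (2022) and Martin et al. (2026). For nonlinear mean-field networks and single-index targets, Takakura & Suzuki (2024) show that the limit of Langevin training has alignment bounded below by a constant. That result compares the beginning and end of training. The closest stepwise result is that of Anonymous (2026). We use their algorithm, and their observation that a freshly reset head moves the features along $\nabla Q$ to leading order.

**Resets and collapse.** Reinitializing late layers has been studied empirically by Li et al. (2020) and Zhou et al. (2022). Low-rank collapse has been derived in models with freely varying features (Andriopoulos et al., 2024; Li & Huang, 2026). Jacot et al. (2024) prove neural collapse for networks ending in linear layers, using weight decay and balancedness. Our argument uses neither.

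**Techniques.** We use a covering argument for gradients as in Mei et al. (2018), the Łojasiewicz path-length argument (Absil et al., 2005), and the near-constancy of the Jacobian in wide networks (Chizat et al., 2019; Oymak & Soltanolkotabi, 2019).

### 1.2 Our Contributions

**Sharp horizon-free monotonicity.** Under the population assumptions of Anonymous (2026), we give step-size conditions that do not involve the number of blocks. The admissible reset period is of order $\gamma^\nu/\eta_1$, where $\eta_1$ is the head step size. The exponent $\nu$ is $1$ in general, and $\frac14$ or $0$ under conditions on the last layer (Theorem 3.5). The exponents $1$ and $\frac14$ cannot be lowered (Proposition 5.1).

**Monotonicity for all time, and the limit.** When $\nu=0$ and derivatives are Lipschitz, fixed step sizes increase $Q$ at every step. The optimally refitted risk then converges to $\|f\|^2-\lim Q$ (Theorem 3.6). For overparameterized feature maps we prove convergence to the global maximum, with no assumption on the trajectory (Theorem 4.1).

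**Optimal sample size.** A block needs only $O(\gamma^{-2}\log\frac1\delta)$ samples, and this is minimax optimal. A single sample of size $\widetilde O(D/\gamma^2)$ serves all blocks at once (Theorems 3.9 and 3.10). The earlier theorem requires $\widetilde O(D/\gamma^4)$ fresh samples for each block.

## 2 Preliminaries

**Notation.** Let $(x,y)\sim\rho$ with target $f(x)=\mathbb E[y\mid x]\in L^2:=L^2(\rho_X)$. Let $\mathcal H_p$ be $\mathbb R^p$, or $\ell^2$ if $p=\infty$. We write $\mathrm d$ for the Fréchet derivative in the parameter $\theta$, and $*$ for the adjoint of such a derivative. Other adjoints are written $\top$. The symbol $\|\cdot\|$ means the Hilbert norm for vectors, the Hilbert–Schmidt norm for operators on or between $L^2$ and $\mathcal H_p$, and the operator norm for derivatives.

**Feature-target alignment.** A feature map $\Phi_\theta\in L^2(\rho_X;\mathcal H_p)$ defines the operator $P_\theta g=\mathbb E[\Phi_\theta(x)g(x)]$. Put
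$$\Sigma_\theta=P_\theta P_\theta^\top,\quad s_\theta=\|\Sigma_\theta\|^{1/2}>0,\quad \bar P_\theta=P_\theta/s_\theta,\quad u_\theta=\bar P_\theta f,\quad S_\theta=\bar P_\theta\bar P_\theta^\top .$$
Then $\|S_\theta\|=1$, so $0\preceq S_\theta\preceq I$ and $\|\bar P_\theta\|_{\rm op}\le1$. The alignment and its half-gradient are
$$Q(\theta)=\|u_\theta\|^2\le\|f\|^2,\qquad a(\theta)=\tfrac12\nabla Q(\theta)=\mathrm du_\theta^*\,u_\theta .$$

**Loss and refitted risk.** The normalized loss is
$$\bar L(\theta,\beta)=\|f-\bar P_\theta^\top\beta\|^2=\|f\|^2-2\beta^\top u_\theta+\beta^\top S_\theta\beta ,$$
and $\mathcal E_{\rm opt}(\theta)=\inf_\beta\bar L(\theta,\beta)$. Taking $\beta=u_\theta$, in the manner of Cortes et al. (2012), gives
$$\mathcal E_{\rm opt}(\theta)\le\|f\|^2-Q(\theta).\tag{1}$$

## 3 Periodic Resets over an Unbounded Horizon

### 3.1 Learning Algorithm

We study Algorithm 1 of Anonymous (2026) without modification. A block starts from the current parameter $\theta_0$ and from $\beta_0=0$. For $t=0,\dots,T-1$ it takes a gradient step on $\bar L$ in $\beta$ and then in $\theta$:
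$$\begin{aligned}\beta_{t+1}&=\beta_t+2\eta_1(u_{\theta_t}-S_{\theta_t}\beta_t),\\ \theta_{t+1}&=\theta_t+2\eta_2\Big(\mathrm du_{\theta_t}^*\beta_{t+1}-\tfrac12\mathrm dS_{\theta_t}^*(\beta_{t+1}\beta_{t+1}^\top)\Big).\end{aligned}\tag{2}$$
We write $\theta^{(k)}$ for the parameter after $k$ blocks. The update depends on the model only through
$$\mathcal J(\theta)=(u_\theta,S_\theta,\mathrm du_\theta,\mathrm dS_\theta),$$
which we measure by the sum of the four norms.

### 3.2 Population-Level Analysis

**Assumption 3.1 (Regularity).** The polygonal path through the iterates lies in an open subset $U$ of a Hilbert space, on which $\theta\mapsto\bar P_\theta$ is $C^1$. For some $B\ge1$ and $\alpha\in(0,1]$, and all $\theta,\theta'\in U$,
$$\|f\|\le B,\qquad\|\mathrm d\bar P_\theta\|\le B,\qquad\|\mathcal J(\theta)-\mathcal J(\theta')\|\le B\|\theta-\theta'\|^\alpha .$$

*Remark 3.2.* This follows from Assumptions 3.1 and 3.5 of Anonymous (2026). For their ReLU networks with a bounded target it holds with $\alpha=1$, whereas their analysis uses $\alpha=\frac12$. See Appendix A.8.

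The next two properties describe which changes of the features the parameters can produce.

**Definition 3.3.** Let $p<\infty$, let $P_\theta$ be differentiable on $U$, and let $\kappa>0$. Below, $\theta$ ranges over $U$ and $X$ over Hilbert–Schmidt operators $L^2\to\mathbb R^p$.

- The feature map is *mixing* if $\|\mathrm dP_\theta^*X\|\ge\kappa\|XP_\theta^\top\|$.
- It is *spanning* if there are orthogonal projectors $\Pi_\theta$ on $L^2$ with $P_\theta\Pi_\theta=P_\theta$ and $\|\mathrm dP_\theta^*X\|\ge\kappa s_\theta\|X\Pi_\theta\|$.

Set $\nu=0$ for spanning maps, $\nu=\frac14$ for mixing maps, and $\nu=1$ in general.

*Remark 3.4 (A final linear layer).* Let $\Phi_\theta=W\varphi_v$ with $\theta=(W,v)$, where the backbone $\varphi_v$ is arbitrary and has operator $P_v^0$. The $W$-component of $\mathrm dP_\theta^*X$ is $X(P_v^0)^\top$. Hence the map is mixing with $\kappa=1/\sup_U\|W\|_{\rm op}$.

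Suppose also that the nonzero eigenvalues of the backbone covariance are at least $\lambda_0>0$ on $U$. Then the map is spanning with $\kappa=\sqrt{\lambda_0}/\sup_Us_\theta$, and $\Pi_\theta$ projects onto the span of the backbone features. Appending such a layer does not change the set of predictors that a network can express.

A constant is called *structural* if it depends only on $B$ and $\alpha$ and, when $\nu<1$, on $\kappa$, $p$ and a positive lower bound for the initial value of $Q$.

**Theorem 3.5 (Horizon-free improvement).** *Under Assumption 3.1 there is a structural $c>0$ with the following property. Let $\gamma>0$ and $T\ge1$, and let $\eta_1,\eta_2>0$ satisfy*
$$\eta_1T\le c\gamma^\nu,\qquad\eta_1\eta_2T^2\le c\gamma^{(1-\alpha)/\alpha}.\tag{3}$$
*If a block starts at $\theta_0$ with $\|a(\theta_0)\|\ge\gamma$, then*
$$Q(\theta_{t+1})-Q(\theta_t)\ge2(t+1)\eta_1\eta_2\|a(\theta_0)\|^2,\qquad t=0,\dots,T-1.\tag{4}$$
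*With these fixed step sizes, $Q$ therefore increases at every step until the first $k$ with $\|a(\theta^{(k)})\|<\gamma$. This $k$ is at most $\|f\|^2/(\eta_1\eta_2T^2\gamma^2)$.*

When $\nu=0$ and $\alpha=1$, condition (3) does not involve $\gamma$. This gives our main result.

**Theorem 3.6 (Improvement for all time).** *Suppose that Assumption 3.1 holds with $\alpha=1$, the feature map is spanning, and $a(\theta^{(0)})\ne0$. There is a structural $c>0$ such that, if $\eta_1T\le c$ and $\eta_1\eta_2T^2\le c$, then $Q$ strictly increases at every step of every block.*

*Let $Q_\infty$ be its limit, and let $g_k=\Pi_{\theta^{(k)}}f$. Then $\sum_k\|a(\theta^{(k)})\|^2<\infty$, and*
$$\Big\|\bar P_{\theta^{(k)}}^\top\bar P_{\theta^{(k)}}-\frac{g_kg_k^\top}{\|g_k\|^2}\Big\|\to0,\qquad\mathcal E_{\rm opt}(\theta^{(k)})\to\|f\|^2-Q_\infty .$$

In the setting of Remark 3.4, $g_k$ is the best predictor that the backbone can express. The normalized kernel thus collapses onto that predictor, and (1) becomes an equality in the limit.

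### 3.3 Sample-Level Analysis

The sample algorithm of Anonymous (2026) uses $n$ labeled points $(x_i,y_i)$ and $m$ unlabeled pairs $(x_j',x_j'')$, all independent. It estimates $h_\theta=s_\theta^4$ by
$$\widehat h_\theta=\frac1m\sum_{j=1}^m\langle\Phi_\theta(x_j'),\Phi_\theta(x_j'')\rangle^2 .$$
Its updates are (2) with $\mathcal J$ replaced by $\widehat{\mathcal J}=(\widehat u,\widehat S,\mathrm d\widehat u,\mathrm d\widehat S)$, where
$$\widehat u_\theta=\frac{\widehat h_\theta^{-1/4}}n\sum_{i=1}^ny_i\Phi_\theta(x_i),\qquad\widehat S_\theta=\frac{\widehat h_\theta^{-1/2}}n\sum_{i=1}^n\Phi_\theta(x_i)\Phi_\theta(x_i)^\top .$$
The symbols $Q$ and $a$ continue to denote population quantities.

**Assumption 3.7.** The set $U\subset\mathbb R^D$ is bounded. The iterates lie in a subset $U_{\rm d}$ on which the Jacobians $\dot\Phi_\theta(x)$ used by the algorithm are defined and represent $\mathrm dP_\theta$. For some $R\ge1$, almost every $x$ and all $\theta\in U_{\rm d}$,
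$$\|\Phi_\theta(x)\|\le R,\qquad\|\dot\Phi_\theta(x)\|_{\rm HS}\le R,\qquad s_\theta\ge1/R,\qquad\mathbb E[e^{|y|/R}\mid x]\le2 .$$
For $v\in U_{\rm d}$ and $r\in(0,1]$, the oscillation
$$\Omega_{v,r}(x)=\sup_{\theta\in U_{\rm d},\,\|\theta-v\|\le r}\Big(\|\Phi_\theta(x)-\Phi_v(x)\|+\|\dot\Phi_\theta(x)-\dot\Phi_v(x)\|_{\rm HS}\Big)$$
is measurable and satisfies $\mathbb E\,\Omega_{v,r}\le Rr^\alpha$.

*Remark 3.8.* Anonymous (2026) assume an $L^2$ bound on the oscillation, a bounded target and independent sub-Gaussian noise. We need only an $L^1$ bound and conditionally sub-exponential labels.

**Theorem 3.9 (Finite-sample improvement).** *Under Assumptions 3.1 and 3.7 there are $c,C>0$, depending only on the structural quantities and $R$, with the following properties. Let $\gamma,\delta\in(0,1)$ and suppose that (3) holds.*

*(a) Let $\theta_0$ be independent of the samples, with $\|a(\theta_0)\|\ge\gamma$. If*
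$$m,n\ge C\gamma^{-2}\log(2/\delta),$$
*then the sample iterates satisfy (4) with probability at least $1-\delta$.*

*(b) If*
$$m,n\ge C\gamma^{-2}\Big[D\log\big(2+C\operatorname{diam}(U)\gamma^{-1/\alpha}\big)+\log(2/\delta)\Big],$$
*then, with probability at least $1-\delta$, all conclusions of Theorem 3.5 hold for the run that reuses the same samples in every block.*

Part (a) is optimal among all methods.

**Theorem 3.10 (Lower bound).** *There are a spanning feature map and a point $\theta_0$ with the following property. For each $\gamma\in(0,\frac14]$ there are two distributions with the same $\rho_X$ and with $\|a(\theta_0)\|=\gamma$. Both satisfy the bounds in Assumptions 3.1 and 3.7 with $\alpha=1$ and absolute constants. Any procedure that knows $\rho_X$, sees $n$ labeled points, and returns $\theta^+$ with $Q(\theta^+)>Q(\theta_0)$ with probability at least $1-\delta$ under both distributions must have*
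$$n\ge\frac1{3\gamma^2}\log\frac1{4\delta}.$$

## 4 Special Case: Overparameterized Feature Maps

Like Anonymous (2026), we assumed in Section 3 that the iterates stay in a regular region. For overparameterized maps we can prove this, and the limit is the global maximum.

**Theorem 4.1 (Global convergence).** *Let $p<\infty$ and $0<Q(\theta^{(0)})<\|f\|^2$. Suppose that $G=\mathrm dP_{\theta^{(0)}}$ satisfies*
$$\mu\|X\|\le\|G^*X\|\le M\|X\|$$
*for all Hilbert–Schmidt $X:L^2\to\mathbb R^p$, where $\mu>0$. Put $\Lambda=70p^{1/4}M/\mu$ and $R_0=\Lambda\|P_{\theta^{(0)}}\|/\mu$. Suppose that $\mathrm dP$ is Lipschitz on the open ball of radius $R_0$ about $\theta^{(0)}$, with constant at most $\mu/(20\Lambda R_0)$.*

*There is $c>0$, depending only on $p,\mu,M,\|P_{\theta^{(0)}}\|,\|f\|$ and $Q(\theta^{(0)})$, such that the following holds whenever $\eta_1T\le c$ and $\eta_1\eta_2T^2\le c$. The iterates (2) stay in the ball and converge, $Q$ strictly increases at every step, and*
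$$\mathcal E_{\rm opt}(\theta^{(k)})\le\|f\|^2-Q(\theta^{(k)})\le\frac{\|f\|^2}{(1+c\,\eta_1\eta_2T^2k)^2}.$$

**Full-matrix features.** If $\theta=P$, then $\mu=M=1$ and $\mathrm dP$ is constant. The theorem applies to (2) from every initialization with $0<Q<\|f\|^2$.

**Wide nonlinear networks.** Let $\rho_X$ be uniform on a fixed finite training set, and let $f$ be the labels. Then (2) is full-batch training and $Q$ is the training alignment. Fix $p$ and take
$$\Phi_\theta(x)=N^{-1/2}\sum_{j=1}^Nv_j\tanh\langle w_j,x\rangle .$$
Both layers are trained, starting from independent uniform $v_j\in\{\pm1\}^p$ and standard Gaussian $w_j$. Assume that the limiting tangent kernel is positive definite on the training set.

By the law of large numbers $GG^*$ converges to that kernel, so $\mu$ and $M$ can be chosen independently of $N$. Also $\mathbb E\|P_{\theta^{(0)}}\|^2\le p$, so $R_0$ is bounded in probability. The Hessian of $\Phi_\theta(x)$ is block diagonal over neurons, so $\mathrm dP$ has Lipschitz constant $O((1+R_0)N^{-1/2})$ on the ball. The Jacobian hypotheses of Theorem 4.1 therefore hold with probability tending to one as $N\to\infty$.

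## 5 Examples: Sharpness of the Reset Period

**Proposition 5.1.** *There are an absolute constant $c>0$ and two fixed analytic feature maps, both satisfying the bounds in Assumption 3.1 with $\alpha=1$ and $Q\ge\frac19$ on $U$. For every $T$ and all positive step sizes with $\eta_1T\le c$ and $\eta_1\eta_2T^2\le c$, the following statements hold.*

*(a) For the first map, some $\theta_0$ has $\|a(\theta_0)\|\ge c\,\eta_1T$ and $Q(\theta_T)<Q(\theta_0)$. Moreover, from one fixed initialization, the run stays in $U$ and decreases $Q$ at some step.*

*(b) The second map is mixing, and some $\theta_0$ has $\|a(\theta_0)\|\ge c(\eta_1T)^4$ and $Q(\theta_T)<Q(\theta_0)$.*

Letting $\eta_1T\to0$ shows that the exponents $\nu=1$ and $\nu=\frac14$ in (3) cannot be lowered. Part (a) also shows that Theorem 3.6 fails for general feature maps, however small the fixed step sizes are.

## 6 Conclusion

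How long periodic resets keep improving alignment depends on the last layer of the feature map. We identified three regimes, proved monotonicity for all time and described the limit in the most favorable one, and found the optimal sample size for a block. We have not shown that the factor $D$ in Theorem 3.9(b) is necessary. It also remains open whether Theorem 3.6 extends to long blocks with $\eta_1T\gg1$.

## A Proofs

Throughout the appendix,
$$\tau=2\eta_1T,\qquad\sigma=4\eta_1\eta_2T^2,\qquad\omega_t=1-(1-2\eta_1)^t,\qquad\Delta_t=\theta_{t+1}-\theta_t .$$
If $\tau\le1$, then $\eta_1t\le\omega_t\le2\eta_1t\le\tau$ for $t\le T$. Assumption 3.1 gives $\|u\|\le B$, $\|\mathrm du\|\le B^2$, $\|\mathrm dS\|\le2B$, $\|a\|\le B^3$ and
$$\|a(\theta)-a(\theta')\|\le B^3\|\theta-\theta'\|^\alpha .\tag{5}$$
Define
$$\operatorname{bias}(\theta)=\|(I-S_\theta)u_\theta\|+\|\mathrm dS_\theta^*(u_\theta u_\theta^\top)\| .$$

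### A.1 A Deterministic Block Estimate

**Lemma A.1.** *Under Assumption 3.1 there is $c_0=c_0(B)\in(0,B^{-3}]$ with the following property. Let $\gamma_0=\|a(\theta_0)\|>0$, and let $\mathcal B$ be the closed ball of radius $2\sigma\gamma_0$ about $\theta_0$. Suppose that*
$$\tau\le1,\qquad\tau\operatorname{bias}(\theta_0)\le c_0\gamma_0,\qquad(2\sigma\gamma_0)^\alpha\le c_0\gamma_0 .\tag{6}$$
*Run (2) with any $\widehat{\mathcal J}$ in place of $\mathcal J$ such that $\widehat S_{\theta_t}\succeq0$ and $\|\widehat{\mathcal J}(\theta_t)-\mathcal J(\theta_t)\|\le c_0\gamma_0$ whenever $\theta_t\in\mathcal B$. Then the path of the block stays in $\mathcal B$, we have $\|a-a(\theta_0)\|\le\gamma_0/4$ along it, and*
$$\|\Delta_t\|\le\tfrac52\eta_2\omega_{t+1}\gamma_0,\qquad Q(\theta_{t+1})-Q(\theta_t)\ge2\eta_2\omega_{t+1}\gamma_0^2 .\tag{7}$$
*If $\mathcal B\subset U$, the hypothesis that the path lies in $U$ is not needed.*

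*Proof.* Quantities without a subscript are evaluated at $\theta_0$, and $C$ depends only on $B$. Put $\varepsilon=(1+B)c_0\gamma_0$, and take $c_0$ small enough that $\varepsilon\le1$.

Suppose inductively that $\theta_0,\dots,\theta_t\in\mathcal B$. For $j\le t$ we have $\|\widehat{\mathcal J}(\theta_j)-\mathcal J(\theta_0)\|\le\varepsilon$. Hence $0\preceq\widehat S_{\theta_j}\preceq2I$ and $\|I-2\eta_1\widehat S_{\theta_j}\|_{\rm op}\le1$.

**The head.** Let $e_j=\beta_j-\omega_ju$, so that $e_0=0$. Since $\omega_{j+1}=\omega_j+2\eta_1(1-\omega_j)$,
$$e_{j+1}=(I-2\eta_1\widehat S_{\theta_j})e_j+2\eta_1(\widehat u_{\theta_j}-u)+2\eta_1\omega_j(I-\widehat S_{\theta_j})u .$$
Therefore
$$\|e_{t+1}\|\le2\eta_1(t+1)\big(\varepsilon+\tau\operatorname{bias}(\theta_0)+B\varepsilon\big)\le C\varepsilon\omega_{t+1}.$$

**The feature step.** Substitute $\beta_{t+1}=\omega_{t+1}u+e_{t+1}$ in (2). Dropping $e_{t+1}$ and replacing the derivatives by $\mathrm du$ and $\mathrm dS$ costs at most $C\varepsilon\omega_{t+1}$:
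$$\Big\|\frac{\Delta_t}{2\eta_2}-\omega_{t+1}a+\tfrac12\omega_{t+1}^2\,\mathrm dS^*(uu^\top)\Big\|\le C\varepsilon\omega_{t+1}.$$
The quadratic term has norm at most $\omega_{t+1}\tau\operatorname{bias}(\theta_0)\le\varepsilon\omega_{t+1}$. For small $c_0$ it follows that
$$\Delta_t=2\eta_2\omega_{t+1}(a+\xi_t),\qquad\|\xi_t\|\le\gamma_0/4 .$$
This is the first bound in (7). Summing it gives $\|\theta_{t+1}-\theta_0\|\le\frac54\sigma\gamma_0$, which closes the induction.

**The gain.** By (5) and (6), $\|a(\theta)-a\|\le B^3c_0\gamma_0\le\gamma_0/4$ on $\mathcal B\cap U$, for small $c_0$. Any two vectors $v,v'$ within $\gamma_0/4$ of $a$ satisfy
$$\langle v,v'\rangle=\Big\|\frac{v+v'}2\Big\|^2-\Big\|\frac{v-v'}2\Big\|^2\ge\frac{9-1}{16}\gamma_0^2=\frac{\gamma_0^2}2 .$$
Applying this in $Q(\theta_{t+1})-Q(\theta_t)=2\int_0^1\langle a(\theta_t+r\Delta_t),\Delta_t\rangle\,dr$ gives the second bound. ∎

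### A.2 The Gradient Controls the Bias

Differentiating $s^4=\operatorname{tr}\Sigma^2$ gives $\mathrm ds[\xi]=\langle S\bar P,\mathrm dP[\xi]\rangle$. Since $Q=\|Pf\|^2/s^2$, we obtain
$$a=s^{-1}\mathrm dP^*A,\qquad A:=uf^\top-QS\bar P .\tag{8}$$

**Lemma A.2.** *Under Assumption 3.1, $\operatorname{bias}(\theta)\le C\|a(\theta)\|^{1-\nu}$. The constant depends only on $B$ and, if $\nu<1$, on $\kappa$, $p$ and a positive lower bound for $Q(\theta)$.*

*Proof.* For $\nu=1$, the bias is at most $B+2B^3$. Otherwise put $w=u/\sqrt Q$ and $N=I-ww^\top$.

Because $\|S_\theta\|=1$ identically, $\langle S,\mathrm dS[\xi]\rangle=0$ for every direction $\xi$. Thus
$$\langle uu^\top,\mathrm dS[\xi]\rangle=Q\langle ww^\top-S,\mathrm dS[\xi]\rangle=2Q\langle(ww^\top-S)\bar P,\mathrm d\bar P[\xi]\rangle .$$
Writing $ww^\top-S=ww^\top(I-S)-NS$ gives
$$\operatorname{bias}(\theta)\le(\sqrt Q+2BQ)\|(I-S)w\|+2BQ\|NS\bar P\| .$$
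Next, $A\bar P^\top=Q(ww^\top-S^2)$, so $A\bar P^\top w=Q(I-S^2)w$. Since $0\preceq S\preceq I$, we have $\|(I-S)w\|\le\|(I-S^2)w\|$. Hence
$$\operatorname{bias}(\theta)\le(Q^{-1/2}+2B)\|A\bar P^\top\|+2BQ\|NS\bar P\| .\tag{9}$$

**Spanning maps.** By (8), $\|A\Pi\|\le\|a\|/\kappa$. We have $A\bar P^\top=A\Pi\bar P^\top$ and $QNS\bar P=-NA\Pi$. Both have norm at most $\|A\Pi\|$, so (9) gives
$$\operatorname{bias}(\theta)\le(Q^{-1/2}+4B)\|a\|/\kappa .$$

**Mixing maps.** By (8), $\|A\bar P^\top\|\le\|a\|/\kappa$. Since $NA\bar P^\top=-QNS^2$, also $Q\|NS^2\|\le\|a\|/\kappa$. In an eigenbasis of $S$ the diagonal entries of $N$ lie in $[0,1]$. Hölder's inequality therefore gives
$$\|NS\bar P\|^2=\operatorname{tr}(NS^3)\le p^{1/4}\operatorname{tr}(NS^4)^{3/4}=p^{1/4}\|NS^2\|^{3/2}.$$
By (9), the bias is at most $C(\|a\|+\|a\|^{3/4})$. The claim follows because $\|a\|\le B^3$. ∎

**Lemma A.3 (Gradient inequality).** *For a spanning map with $Q(\theta)>0$, let $g=\Pi_\theta f$ and $q=Q(\theta)/\|g\|^2$. Then $q\le1$ and*
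$$\|a(\theta)\|\ge\kappa p^{-1/4}\|g\|^2\,q^{1/2}(1-q)^{3/4}.$$

*Proof.* Let $\lambda$ be the top eigenvalue of $S$. Since $u=\bar Pg$, we have $q\le\lambda\le1$. Put $\xi=q/\lambda\in(0,1]$ and $r=1-\lambda^2$.

The squares of the other eigenvalues sum to $r$, so Hölder's inequality gives $\operatorname{tr}S^3\ge\lambda^3+p^{-1/2}r^{3/2}$. Also $u^\top Su\le\lambda Q$. Expanding the norm of $A\Pi=ug^\top-QS\bar P$ yields
$$\begin{aligned}\frac{\|A\Pi\|^2}{Q\|g\|^2}&\ge1-2\lambda q+q\operatorname{tr}S^3\\&\ge(1-\xi)+\xi r^2+\xi\lambda p^{-1/2}r^{3/2}\\&\ge p^{-1/2}\big[(1-\xi)+\xi r^{3/2}\big].\end{aligned}$$
The last step uses $\sqrt r+\lambda\ge1$. By convexity, the bracket is at least
$$(1-\xi+\xi r)^{3/2}=(1-q\lambda)^{3/2}\ge(1-q)^{3/2}.$$
Finally, $\|a\|\ge\kappa\|A\Pi\|$ and $Q\|g\|^2=q\|g\|^4$. ∎

### A.3 Proofs of Theorems 3.5 and 3.6

*Proof of Theorem 3.5.* We have $\gamma\le\gamma_0=\|a(\theta_0)\|\le B^3$. By (3) and Lemma A.2,
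$$\tau\le2cB^3,\qquad\tau\operatorname{bias}(\theta_0)\le2cC\gamma_0,\qquad(2\sigma\gamma_0)^\alpha\le(8c)^\alpha\gamma_0 .\tag{10}$$
Thus (6) holds for small $c$. Lemma A.1 with $\widehat{\mathcal J}=\mathcal J$, together with $\omega_{t+1}\ge\eta_1(t+1)$, gives (4).

Since $Q$ has increased, the same $c$ is valid for the next block. Summing (4) over a block gives
$$Q(\theta^{(k+1)})-Q(\theta^{(k)})\ge\eta_1\eta_2T^2\|a(\theta^{(k)})\|^2 .\tag{11}$$
The bound on the number of blocks follows from $0\le Q\le\|f\|^2$. ∎

*Proof of Theorem 3.6.* Since $a=\mathrm du^*u$ is nonzero initially, $Q(\theta^{(0)})>0$. Apply Theorem 3.5 to the block starting at $\theta^{(k)}$, with $\gamma=\|a(\theta^{(k)})\|$. Lemma A.1 gives $\|a(\theta^{(k+1)})\|\ge\frac34\|a(\theta^{(k)})\|>0$. By induction, $Q$ strictly increases at every step. Summing (11) gives $\sum_k\|a(\theta^{(k)})\|^2<\infty$.

Let $q_k=Q(\theta^{(k)})/\|g_k\|^2$. Since $\|g_k\|^2q_k^{1/2}\ge Q(\theta^{(k)})\ge Q(\theta^{(0)})$, Lemma A.3 gives
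$$1-q_k\le C\|a(\theta^{(k)})\|^{4/3}\to0 .$$
The operators $\bar P^\top\bar P$ and $g_kg_k^\top/\|g_k\|^2$ have norm one and inner product $q_k$. Their squared distance is therefore $2(1-q_k)\to0$.

Every predictor $\bar P^\top\beta$ lies in the range of $\Pi$, so $\mathcal E_{\rm opt}(\theta^{(k)})\ge\|f\|^2-\|g_k\|^2$. Combining this with (1),
$$0\le\|f\|^2-Q(\theta^{(k)})-\mathcal E_{\rm opt}(\theta^{(k)})\le\|f\|^2(1-q_k)\to0 .\qquad∎$$

### A.4 Proof of Theorem 3.9

We use Bernstein's inequality in a separable Hilbert space (Pinelis & Sakhanenko, 1986), in the following form. Suppose that $\mathbb Ee^{\|Z\|/K}\le2$ and $n\ge\log(2/\delta)$. Then, with probability at least $1-\delta$, the mean of $n$ independent copies of $Z$ is within $CK\sqrt{\log(2/\delta)/n}$ of $\mathbb EZ$. The constant $C$ is absolute.

**Lemma A.4.** *There are $c_1\in(0,1]$ and $C$, depending only on $R$, with the following property. Let $\varepsilon\in(0,1]$, $v\in U_{\rm d}$ and $r=(c_1\varepsilon)^{1/\alpha}$. If $m,n\ge C\varepsilon^{-2}\log(2/\delta)$, then with probability at least $1-\delta$,*
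$$\widehat h_\theta>0\quad\text{and}\quad\|\widehat{\mathcal J}(\theta)-\mathcal J(\theta)\|\le\varepsilon\qquad\text{for all }\theta\in U_{\rm d}\text{ with }\|\theta-v\|\le r .$$

*Proof.* Let $k_\theta=\langle\Phi_\theta(x'),\Phi_\theta(x'')\rangle$, and define
$$Z_\theta=\big(y\Phi_\theta,\ y\dot\Phi_\theta,\ \Phi_\theta\otimes\Phi_\theta,\ \dot\Phi_\theta\otimes\Phi_\theta+\Phi_\theta\otimes\dot\Phi_\theta\big),\qquad Z_\theta'=(k_\theta^2,\nabla k_\theta^2).$$
With Hilbert–Schmidt norms on the tensors, both are Hilbert-space valued. Their means form the vector
$$\mathcal M(\theta)=(Pf,\ \mathrm d(Pf),\ \Sigma,\ \mathrm d\Sigma,\ h,\ \nabla h).$$
Let $\widehat{\mathcal M}(\theta)$ be the corresponding vector of sample means.

We have $\|Z_v\|\le C(1+|y|)$. For $\|\theta-v\|\le r$,
$$\|Z_\theta-Z_v\|\le Y:=C(1+|y|)\Omega_{v,r}(x).$$
Since $\mathbb E[|y|\mid x]\le R$, we get $\mathbb EY\le Cr^\alpha$. Since $\Omega_{v,r}\le4R$, the variable $Y$ is sub-exponential. Writing $\mathbb E_n$ for the sample mean, for all such $\theta$ simultaneously,
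$$\|(\mathbb E_n-\mathbb E)Z_\theta\|\le\|(\mathbb E_n-\mathbb E)Z_v\|+|(\mathbb E_n-\mathbb E)Y|+2\mathbb EY .$$
The same argument applies to $Z'$, with envelope $C(\Omega_{v,r}(x')+\Omega_{v,r}(x''))$. Four applications of Bernstein's inequality give, with probability at least $1-\delta$,
$$\sup_{\|\theta-v\|\le r}\|\widehat{\mathcal M}(\theta)-\mathcal M(\theta)\|\le C\Big(c_1\varepsilon+\sqrt{\frac{\log(8/\delta)}{\min(m,n)}}\Big).\tag{12}$$

Both $\mathcal J$ and $\widehat{\mathcal J}$ are obtained from their moment vectors by the same map:
$$\begin{aligned}u&=h^{-1/4}Pf,&\mathrm du&=h^{-1/4}\mathrm d(Pf)-\tfrac14h^{-5/4}Pf\otimes\nabla h,\\S&=h^{-1/2}\Sigma,&\mathrm dS&=h^{-1/2}\mathrm d\Sigma-\tfrac12h^{-3/2}\Sigma\otimes\nabla h .\end{aligned}\tag{13}$$
The population moments are bounded in terms of $R$, and $h\ge R^{-4}$. Within distance $R^{-4}/2$ of them, (13) is Lipschitz with a constant depending only on $R$. Taking $c_1$ small and the sample-size constant large in (12) proves the claim. ∎

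*Proof of Theorem 3.9.* Condition (6) follows from (10), and $\widehat S\succeq0$. It remains to check the approximation hypothesis of Lemma A.1.

(a) Apply Lemma A.4 with $v=\theta_0$ and $\varepsilon=c_0\gamma_0$. By (10), $2\sigma\gamma_0\le(c_1c_0\gamma_0)^{1/\alpha}$ for small $c$. The lemma therefore covers all of $\mathcal B\cap U_{\rm d}$.

(b) Take $\varepsilon=c_0\gamma$ and an $r$-net of $U_{\rm d}$ with at most $(1+2\operatorname{diam}(U)/r)^D$ points. Lemma A.4 and a union bound give $\|\widehat{\mathcal J}-\mathcal J\|\le c_0\gamma$ on all of $U_{\rm d}$. On this event the proof of Theorem 3.5 applies to each block in turn. ∎

### A.5 Proof of Theorem 3.10

Let $x$ be uniform on $\{\pm1\}^2$ and let $\Phi_\theta(x)=\langle\theta,x\rangle$. Let $U$ be the ball of radius $\frac12$ about $\theta_0=(1,0)$. This map is spanning by Remark 3.4.

Choose $\zeta\in(0,\pi/12]$ with $\sin2\zeta=2\gamma$. Let
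$$f_\pm(x)=x_1\cos\zeta\pm x_2\sin\zeta,$$
and add independent standard Gaussian noise to the labels. If $\theta$ has polar angle $\phi$, then $Q_\pm(\theta)=\cos^2(\phi\mp\zeta)$. Hence $\|a_\pm(\theta_0)\|=\gamma$, and for every $\theta\ne0$,
$$Q_+(\theta)+Q_-(\theta)=1+\cos2\phi\cos2\zeta\le Q_+(\theta_0)+Q_-(\theta_0).$$
So no output improves the alignment for both targets.

The two sample laws $\mathbb P_\pm$ have Kullback–Leibler divergence $\mathrm{KL}=2n\sin^2\zeta\le3n\gamma^2$. The inequality of Bretagnolle & Huber (1979) states that $\mathbb P_+(E^c)+\mathbb P_-(E)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Take $E$ to be the event that the output improves $Q_+$. This gives $2\delta\ge\frac12e^{-3n\gamma^2}$. ∎

### A.6 Proof of Theorem 4.1

The ball can contain points where $P_\theta=0$ and the normalization is singular. We therefore control the scale of $P_\theta$ along with the length of the path.

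**A regular region.** On the ball, $\|\mathrm dP_\theta-G\|\le\varepsilon:=\mu/(20\Lambda)$, so $\|\mathrm dP_\theta^*X\|\ge\frac\mu2\|X\|$. Put
$$G^+=G^*(GG^*)^{-1},\qquad\zeta_\theta=G^+P_\theta,\qquad z(\theta)=\|\zeta_\theta\|,\qquad z_0=z(\theta^{(0)}).$$
Then $\mu z(\theta)\le\|P_\theta\|\le Mz(\theta)$, and in particular $R_0\ge\Lambda z_0$. The map $\theta\mapsto\zeta_\theta$ is $2$-Lipschitz on the ball.

Let $U$ be the part of the ball where $z_0/2<z(\theta)<2z_0$. Since $s_\theta\le\|P_\theta\|\le p^{1/4}s_\theta$, on $U$ we have
$$\tfrac12p^{-1/4}\mu z_0\le s_\theta\le2Mz_0 .$$
Both $P$ and $\mathrm dP$ are bounded and Lipschitz on the ball. Hence the bounds in Assumption 3.1 hold on $U$ with $\alpha=1$. The map is spanning on $U$ with $\Pi=I$ and $\kappa=\mu/(4Mz_0)$. Choose $c$ as in Theorem 3.5, and also so small that $2\sigma\sup_U\|a\|\le z_0/(20\Lambda)$.

We prove by induction on $k$ that Lemma A.1 applies to the first $k$ blocks, that their total path length is at most $\Lambda z_0/2$, and that $|z(\theta^{(k)})-z_0|\le z_0/4$. The case $k=0$ is immediate.

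Assume the claim for $k$. The closed ball of radius $z_0/10$ about $\theta^{(k)}$ then lies in $U$. Also $\gamma_k:=\|a(\theta^{(k)})\|>0$, by Lemma A.3 for $k=0$ and by Lemma A.1 afterwards. Since $Q(\theta^{(k)})\ge Q(\theta^{(0)})$, Lemma A.1 applies to the next block, with $\mathcal B\subset U$.

**Path length.** Put $q_j=Q(\theta^{(j)})/\|f\|^2$ and $\psi(q)=q^{1/2}(1-q)^{3/4}$. By (7), the block starting at $\theta^{(j)}$, for $j\le k$, has length
$$\ell_j\le\tfrac54\|f\|^2(q_{j+1}-q_j)/\gamma_j .$$
Every value $q\in[q_j,q_{j+1}]$ is attained on its path, where $\|a\|\le\frac54\gamma_j$. Lemma A.3 thus gives $\frac54\gamma_j\ge\kappa p^{-1/4}\|f\|^2\psi(q)$ for all such $q$. The beta integral $\int_0^1dq/\psi(q)=\mathrm B(\frac12,\frac14)$ is less than $5.3$, so
$$\sum_{j\le k}\ell_j\le\frac{25p^{1/4}}{16\kappa}\int_0^1\frac{dq}{\psi(q)}\le\frac{35p^{1/4}Mz_0}\mu=\frac{\Lambda z_0}2 .$$

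**Scale.** The loss is invariant under positive rescaling of $P$. Each step therefore has the form $\Delta=\mathrm dP_\theta^*X$ with $\langle X,P_\theta\rangle=0$, and $\|X\|\le2\|\Delta\|/\mu$. Since $G\zeta_\theta=P_\theta$,
$$|\langle\zeta_\theta,\Delta\rangle|=|\langle(\mathrm dP_\theta-G)\zeta_\theta,X\rangle|\le\frac{2\varepsilon}\mu z(\theta)\|\Delta\| .$$
The increment $\chi=\zeta_{\theta+\Delta}-\zeta_\theta$ differs from $G^+G\Delta$ by at most $\varepsilon\|\Delta\|/\mu$. The orthogonal projector $G^+G$ fixes $\zeta_\theta$. Hence $|\langle\zeta_\theta,\chi\rangle|\le3\varepsilon z(\theta)\|\Delta\|/\mu$.

Using $\|\chi\|\le2\|\Delta\|$, $z(\theta)>z_0/2$ and $\|\Delta\|\le z_0/(20\Lambda)$, we get
$$|z(\theta+\Delta)-z(\theta)|\le\frac{|\langle\zeta_\theta,\chi\rangle|}{z(\theta)}+\frac{\|\chi\|^2}{2z(\theta)}\le\frac{7\|\Delta\|}{20\Lambda}.$$
Summing over the path gives $|z(\theta^{(k+1)})-z_0|\le7z_0/40<z_0/4$. This completes the induction. The path has finite length, so the iterates converge. By (7), $Q$ strictly increases at every step.

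**Rate.** Let $e_k=1-q_k$, which is positive because $Q$ is strictly increasing. By (11) and Lemma A.3,
$$e_k-e_{k+1}\ge\vartheta e_k^{3/2},\qquad\vartheta=\eta_1\eta_2T^2\kappa^2p^{-1/2}Q(\theta^{(0)}).$$
Convexity of $e\mapsto e^{-1/2}$ gives $e_{k+1}^{-1/2}\ge e_k^{-1/2}+\vartheta/2$. Hence $e_k\le(1+\vartheta k/2)^{-2}$. Decreasing $c$ if necessary and applying (1) finishes the proof. ∎

### A.7 Proof of Proposition 5.1

Assume $\tau\le\frac15$ and $\sigma\le\frac1{60}$, and note that $\sigma=2\eta_2T\tau$. Let $x$ be uniform on $\{\pm1\}^3$ and let $f(x)=x_1$.

Along the runs in both examples, $u=(\chi,0)$ with $\chi\in[\frac13,1]$, and $S$ is diagonal with first entry $\lambda$. Then $Q=\chi^2$ and $\beta_t=(b_t,0)$, and (2) becomes
$$b_{t+1}=(1-2\eta_1\lambda)b_t+2\eta_1\chi,\qquad\Delta_t=\eta_2b_{t+1}(2\nabla\chi-b_{t+1}\nabla\lambda),\tag{14}$$
with $\chi$ and $\lambda$ evaluated at $\theta_t$. By induction, $\omega_t/3\le b_t\le2\eta_1t$. Summing and applying Cauchy–Schwarz gives
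$$\sum_{t=1}^Tb_t\ge\frac{\tau T}{12},\qquad\sum_{t=1}^Tb_t^2\ge\frac\tau{12}\sum_{t=1}^Tb_t .\tag{15}$$

**(a)** On $U=(-\frac18,\frac18)$, take $\chi=(1-\theta^2)/2$, $\lambda=\frac34-\theta$ and
$$\Phi_\theta(x)=\big(\chi x_1+\sqrt{\lambda-\chi^2}\,x_2,\ (1-\lambda^2)^{1/4}x_3\big).$$
This map is already normalized, and $Q$ is strictly decreasing in $|\theta|$. The step is $\Delta_t=\eta_2b_{t+1}(b_{t+1}-2\theta_t)$. So $\theta_{t+1}$ is a convex combination of $\theta_t$ and $b_{t+1}/2$, and $U$ is invariant. If $\theta_t\le\tau/30$ throughout a block, then (15) gives
$$\theta_T-\theta_0\ge\eta_2\Big(\frac\tau{12}-\frac\tau{15}\Big)\sum_tb_t\ge\frac{\eta_2\tau^2T}{720}>0 .\tag{16}$$

Start at $\theta_0=\tau/60$, where $|a|=\chi\theta_0\ge\tau/180$. While $\theta_t\in[0,\tau/30]$, we have $|\Delta_t|\le\eta_2\tau^2\le\tau/(120T)$. The block therefore stays in that interval. By (16), $\theta_T>\theta_0>0$, so $Q(\theta_T)<Q(\theta_0)$.

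Now start at $-\frac1{16}$ and suppose that $Q$ never decreases. A step from a negative point lands at or below $\eta_2\tau^2\le\tau/30$. A step from a nonnegative point cannot increase $\theta$. Thus all iterates are at most $\tau/30$, and (16) holds in every block. This forces $\theta^{(k)}\to\infty$, a contradiction.

**(b)** Take $\Phi_\theta=W\varphi_v$ with $W\in\mathbb R^{2\times2}$, $v\in\mathbb R$ and
$$\varphi_v(x)=\big(\varrho_vx_1+\sqrt{1-\varrho_v^2}\,x_2,\ vx_3\big),\qquad\varrho_v=\tfrac12(1+v^4)^{1/4}.$$
Let $U$ be a small fixed ball about $(W,v)=(I,0)$. The map is mixing by Remark 3.4.

Let $E=\operatorname{diag}(1,-1)$. Flipping the sign of $x_3$ shows that the loss is invariant under the isometry $(W,\beta)\mapsto(EWE,E\beta)$. Gradient steps therefore preserve the form $W=\operatorname{diag}(w_1,w_2)$, $\beta=(b,0)$, and (14) holds in the coordinates $(w_1,w_2,v)$. With $r=(w_2/w_1)^4$,
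$$\chi=\frac12\Big(\frac{1+v^4}{1+rv^4}\Big)^{1/4},\qquad\lambda=(1+rv^4)^{-1/2},$$
$$\partial_v\chi=-\frac{\chi\,(r-1)v^3}{(1+v^4)(1+rv^4)},\qquad\partial_v\lambda=-\frac{2rv^3}{(1+rv^4)^{3/2}} .$$
The derivatives of $\chi$ and $\lambda$ in $w_1$ and $w_2$ are $O(v^4)$.

Let $\zeta=\varepsilon\tau$, where $\varepsilon$ is a small absolute constant chosen last. Start at $w_1=1$, $w_2=(1+\zeta)^{1/4}$ and $v=\zeta$. On a ball of radius $c_2\zeta$ about this point, with $c_2$ absolute, both $v$ and $r-1$ lie in $[\zeta/2,2\zeta]$. On that ball, with absolute constants,
$$-\partial_v\chi\asymp\zeta^4,\qquad-\partial_v\lambda\asymp\zeta^3,\qquad\|\nabla_w\chi\|+\|\nabla_w\lambda\|=O(\zeta^4).$$
In particular, $\|a(\theta_0)\|\ge\chi|\partial_v\chi|\gtrsim\varepsilon^4\tau^4$.

Each step has length $O(\eta_2\tau\zeta^3)$. The block thus moves by $O(\sigma\zeta^3)$ and stays in the ball for small $\varepsilon$. For any $\theta,\theta'$ in the ball and $b\in[0,1]$,
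$$\langle\nabla\chi(\theta'),\,2\nabla\chi(\theta)-b\nabla\lambda(\theta)\rangle\le C\zeta^8-c_3b\zeta^7,$$
with absolute $C,c_3>0$. Integrating along each step and using (15),
$$\chi(\theta_T)-\chi(\theta_0)\le\eta_2\zeta^7\tau\Big(C\varepsilon-\frac{c_3}{12}\Big)\sum_tb_t .$$
This is negative for small $\varepsilon$, so $Q(\theta_T)<Q(\theta_0)$. ∎

### A.8 Verification of Remark 3.2

Assumptions 3.1 and 3.5 of Anonymous (2026) place the iterates in a bounded convex open set $U\subset\mathbb R^D$. On $U$, the map $\bar P$ is Lipschitz in operator norm, and its derivative is $\alpha$-Hölder in Hilbert–Schmidt norm on a set of full measure.

That derivative extends to a bounded $\alpha$-Hölder function on $U$. Mollifying each matrix entry, as in their Lemma A.1, shows that $\bar P_{\theta'}-\bar P_\theta$ is the integral of the extension along the segment from $\theta$ to $\theta'$. Hence $\bar P$ is $C^1$ in Hilbert–Schmidt norm, and both $\bar P$ and $\mathrm d\bar P$ are bounded and $\alpha$-Hölder. The components of $\mathcal J$ are linear or bilinear in these two quantities, so Assumption 3.1 follows.

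For ReLU networks under the hypotheses of their Proposition A.7, their equations (111), (112), (116) and (119) show that $\Omega_{v,r}\le Cr$ outside an event of probability at most $Cr$, and $\Omega_{v,r}\le C$ on that event. Thus $\mathbb E\,\Omega_{v,r}\le Cr$.

For a bounded target, the envelope bounds in the proof of Lemma A.4, applied with $y=f(x)$, then show that $\mathcal M$ is Lipschitz on $U_{\rm d}$. By (13) and continuity, $\mathcal J$ is Lipschitz on $U$. So we may take $\alpha=1$. ∎
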